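\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\QED{\hfill $\Box$\par\medskip}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\begin{document}

\begin{center}
{\Large \bf Accelerated Random Exchange Methods}

\vspace{5pt}
{\Large \bf for Non-Smooth Resource Allocation Problems}

\vspace{5pt}
{\Large \bf on Networks with Small Separators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We propose methods for minimizing the sum of a smooth non-separable function and the convex, possibly non-smooth, cost of allocating one resource among $n$ agents through a capacitated network. Work is measured by the number of partial derivatives of the smooth function; auxiliary problems with known data are solved exactly. The basic step is an exchange within a random block of agents whose size has a heavy-tailed distribution with mean at most $\log_2 n$. Let the smooth function be convex with coordinate-wise Lipschitz constant $L$, let all subnetworks have balanced separators of at most $w$ nodes, and let $R$ be the initial distance to the solution set. Then accuracy $\varepsilon$ is attained with $O(n\log^3 n\,(1+\sqrt{wLR^2/\varepsilon}))$ partial derivatives on average, all taken at feasible points. For trees this is, up to logarithms, the accelerated coordinate rate of problems without coupling constraints. For a single balance equation with box constraints, where random pair descent has a bound of order $n^2/\varepsilon$, a second method with infeasible trial points attains the order $n/\sqrt{\varepsilon}$ without logarithms. We also show that the exponent of $w$ in the underlying descent estimate cannot be lowered.

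\medskip
{\bf Key words:} Resource allocation, coupling constraints, non-smooth functions, coordinate descent, random blocks, acceleration, complexity.
\end{abstract}

{\bf MSC codes:} 90C25, 90C06, 90C35, 90C60, 91B32

\section{Introduction}\label{s1}

A resource allocation problem with $n$ agents can be written as
\begin{equation}\label{eq:P}
\min_{x\in D}\to F(x)=f(x)+\psi(x),
\end{equation}
where $f$ is a smooth function describing the interaction of the agents and $\psi$ is a known convex allocation cost with domain $D$. We denote the solution set by $D^*$ and the optimal value by $F^*$. In the simplest case,
\begin{equation}\label{eq:star}
D=\Big\{x\in X \ \Big|\ \sum_{i=1}^n x_i=\beta\Big\},\quad X=\prod_{i=1}^n[\alpha_i',\alpha_i''],\quad \psi(x)=\sum_{i=1}^n\psi_i(x_i)\ \mbox{on}\ D.
\end{equation}
An equation with arbitrary non-zero coefficients takes this form after scaling the variables, and all constants below refer to the scaled variables. More detailed models bound the totals of nested groups of agents, or deliver the resource through a network; see \cite{IK88}.

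If $n$ is large, one wishes to avoid calculating the whole gradient of $f$ at each step. This is the purpose of Konnov's selective bi-coordinate method \cite{Kon16}, which moves the resource between any two agents whose partial derivatives differ by a threshold. Its convergence theory does not say how many partial derivatives can actually be saved. This is the question we study.

Without coupling constraints the saving is well known. Let $f$ be convex, let each partial derivative be $L$-Lipschitz in its own variable, and let $\Delta_0$ and $R$ be the initial error and the initial distance to $D^*$. For separable $\psi$, random coordinate descent needs $O(n/\varepsilon)$ partial derivatives \cite{Nes12,RT14}, and its accelerated version \cite{FR15} needs
\begin{equation}\label{eq:bench}
O\big(n\sqrt{(\Delta_0+LR^2)/\varepsilon}\big).
\end{equation}
The Lipschitz constant of the whole gradient can be as large as $nL$. Hence the accelerated gradient method \cite{BT09}, which admits any convex $\psi$, only guarantees $O(n^{3/2}\sqrt{LR^2/\varepsilon})$.

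The known coordinate methods lose much of this advantage under coupling. For (\ref{eq:star}), descent in a random pair has the bound $O(n^2/\varepsilon)$ of Necoara and Patrascu \cite{NP14}. The better rates in \cite{NNG17,NT21} concern linear equations without bounds on the variables. Greedy rules \cite{Bec14,Ram23} inspect the whole gradient at each step. Almost cyclic methods \cite{Cri19,AC26} do not, but they are not accelerated. The primal-dual coordinate method in \cite{ATFC17} admits general coupling at a rate of order $1/\varepsilon$. Variance reduction \cite{HKR20} admits any convex $\psi$, but in general its rate depends on the Lipschitz constant of the whole gradient. Finally, one can search for the Lagrange multipliers by bisection or cutting planes, as in \cite{Xu22}, and solve each relaxed problem by a coordinate method. This uses infeasible points and multiplies the work by logarithms of $1/\varepsilon$ and by the number of multipliers, which is of order $n$ already for nested constraints.

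In this paper we show that the advantage survives for a wide class of coupled problems. We replace pairs with random blocks and spend the same expected effort on each of the sizes $2,4,8,\ldots,n$. Suppose that $\psi$ is defined by convex costs on a network all of whose subnetworks have balanced separators of at most $w$ nodes. Then $O(n\log^2 n)$ partial derivatives give, on average, the descent guaranteed by a full proximal gradient step with constant $O(wL)$ instead of $nL$ (Theorem~\ref{th:1}). For convex $f$ this leads to the bound
$$
O\big(n\log^3 n\,(1+\sqrt{wLR^2/\varepsilon})\big)
$$
with feasible trial points (Theorem~\ref{th:2}). It saves a factor $\sqrt n$ in the worst-case bound of the accelerated gradient method for networks of bounded treewidth, and a factor $n^{1/4}$ for planar networks with $O(n)$ nodes, in both cases up to logarithms. For (\ref{eq:star}) we obtain exactly the order (\ref{eq:bench}), if $f$ has the above properties on $\mathbb{R}^n$ and trial points may violate the balance equation (Theorem~\ref{th:3}). To our knowledge, these bounds are new.

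The data are stationary throughout, and we count only partial derivatives of $f$. Auxiliary problems involving $\psi$ are supposed to be solved exactly. They are elementary for (\ref{eq:star}) with $\psi_i=0$, and are convex flow problems in general.

\section{Basic assumptions and preliminaries}\label{s2}

We write $\|\cdot\|$ for the Euclidean norm, $\one_P$ for the indicator vector of an index set $P$, and $\E$ for expectation.

Let $G=(V,E)$ be a connected graph with arbitrarily oriented arcs, and let $I=\{1,\ldots,n\}\subseteq V$, $n\ge2$, be the set of agents. A flow is a vector $\xi\in\mathbb{R}^E$ with entries of any sign, and paths may traverse arcs in either direction. A flow {\em supports} $x\in\mathbb{R}^n$ if its net inflow equals $x_i$ at each $i\in I$ and equals a given number $b_v$ at each $v\notin I$. We set
\begin{equation}\label{eq:psi}
\psi(x)=\sum_{i\in I}\psi_i(x_i)+\inf\Big\{\sum_{e\in E}\varphi_e(\xi_e)\ \Big|\ \xi\ \mbox{supports}\ x\Big\}.
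\end{equation}

{\bf (A1)} {\em Each function $\psi_i$, $\varphi_e$ is convex and continuous on a closed bounded segment and equals $+\infty$ outside it. The set $D=\{x\ |\ \psi(x)<+\infty\}$ is nonempty.}

Then $D$ is a polytope, the infimum in (\ref{eq:psi}) is attained for $x\in D$, and $\psi$ is convex and lower semicontinuous.

{\bf (A2)} {\em The function $f$ is continuously differentiable in a neighborhood of $D$, and a number $L>0$ is known such that}
\begin{equation}\label{eq:l1}
f(y)\le f(x)+\langle f'(x),y-x\rangle+(L/2)\|y-x\|_1^2\quad\forall x,y\in D.
\end{equation}

This follows from the usual assumption of coordinate descent:

{\bf (A2$'$)} {\em The function $f$ is convex and differentiable on $\mathbb{R}^n$, and each $\partial f/\partial x_i$ is $L$-Lipschitz in $x_i$.}

Indeed, $x+d$ is a convex combination of the points $x+{\rm sign}(d_i)\|d\|_1\one_{\{i\}}$ with weights $|d_i|/\|d\|_1$. Averaging the one-dimensional quadratic upper bounds at these points gives (\ref{eq:l1}) on the whole space.

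The network enters our estimates through two numbers $w$ and $N$.

{\bf (A3)} {\em We are given a family $\mathcal S$ of pairs $(C,H)$ with $C\subseteq I$, $|C|\ge2$, $H\subseteq V$, $|H|\le w$. For every simple path joining two distinct agents there is a pair $(C,H)\in\mathcal S$ such that $C$ contains both ends of the path and $H$ contains a node of it. We set $N=\sum_{(C,H)\in\mathcal S}|C|$.}

Note that $N\ge n$. Such families are close to the two-hop covers of \cite{CHKZ03} and come from the standard recursive dissection. We say that $G$ has {\em balanced separators of size $w$} if in each connected subgraph $G'$ with at least two agents one can remove at most $w$ nodes so that every remaining component contains at most $2/3$ of the agents of $G'$.

\begin{lemma}\label{lm:sep}
If $G$ has balanced separators of size $w$, then {\bf (A3)} holds with $N\le 2n\log_2 n$.
\end{lemma}
{\bf Proof.} Start with $G'=G$. Put into $\mathcal S$ the set of agents of $G'$ together with a separator of $G'$, and repeat this in each remaining component with at least two agents. A path between two agents meets the separator of the last subgraph that contains the whole path. Each agent belongs to at most $1+\log_{3/2}(n/2)\le2\log_2n$ sets $C$. \QED

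One can take $w=1$ for trees, $w=t+1$ for graphs of treewidth $t$ \cite{RS86}, and $w\le\sqrt{8|V|}$ for planar graphs \cite{LT79}.

We write $a\sqsubseteq b$ if each entry of the vector $a$ lies between zero and the corresponding entry of $b$. If $b=\sum_s b^s$ and $a^s\sqsubseteq b^s\sqsubseteq b$ for all $s$, then clearly
\begin{equation}\label{eq:conf}
\sum_s a^s\sqsubseteq b\quad\mbox{and}\quad\sum_s\|b^s\|^2\le\|b\|^2 .
\end{equation}
We also recall the flow decomposition theorem; see e.g. \cite{Roc84}. Each flow $\zeta$ is the sum of a circulation and finitely many constant flows along simple paths. Each path leads from a node with negative net inflow to a node with positive net inflow, and all the terms are $\sqsubseteq\zeta$.

\section{Examples of applications}\label{s3}

\subsection{One balance equation and data classification}

Problem (\ref{eq:P})--(\ref{eq:star}) corresponds to a star whose center $o$ has $b_o=-\beta$ and whose leaves are the agents. The single pair $(I,\{o\})$ gives $w=1$ and $N=n$. For instance, the dual support vector machine problem with a bias term, labels $\gamma_i=\pm1$ and kernel matrix $K$ has this form with
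$$
f(x)=\langle Kx,x\rangle/2-\langle\gamma,x\rangle,\quad 0\le\gamma_ix_i\le c,\quad \beta=0 .
$$
Here $L=\max_iK_{ii}$, whereas the largest eigenvalue of $K$ may be of order $nL$.

\subsection{Portfolio selection with group limits}

Let $f$ be the variance of a portfolio, so that $L$ is twice the largest variance of an asset. Let $\psi_i$ contain the bounds and a transaction cost $c_i|x_i-\bar x_i|$. Suppose that there are also limits or convex penalties on the totals $\sum_{i\in S}x_i$ of some groups $S$, any two of which are disjoint or nested. The groups, the set $I$ and the single assets form a tree, and these totals are the flows on its arcs. Hence $w=1$ and $N\le2n\log_2n$, whatever the number and depth of the groups.

\subsection{Markets with transmission constraints}

Let $x_i$ be the net purchase of participant $i$, with either sign allowed as in \cite{Kon16}, and let the prices be the partial derivatives of a potential $f$ that depends on all the volumes. The functions $\varphi_e$ describe capacities and convex transportation costs. A radial distribution network has $w=1$, and a planar network with $O(n)$ nodes has $w=O(\sqrt n)$.

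\section{Method and its rate of convergence}\label{s4}

We now describe the method of random block exchanges (RBE for short).

\medskip\noindent
{\bf Method (RBE).}\\
{\em Initialization:} Choose a point $x^0\in D$ and set $k=0$.\\
{\em Step 1:} Draw a pair $(C,H)\in\mathcal S$ and an integer $j\ge0$ with $2^j\le|C|/2$, each such choice having probability $2^j/N$. Form a block $J$ by including each agent of $C$ independently with probability $2^{-j}$. With the remaining probability set $J=\varnothing$.\\
{\em Step 2:} Calculate $\partial f(x^k)/\partial x_i$ for $i\in J$, and take as $x^{k+1}$ a solution of
\begin{equation}\label{eq:step}
\min_{y\in D,\ y_i=x_i^k\ (i\notin J)}\to\ \langle f'(x^k),y-x^k\rangle+\psi(y)+(L/2)\|y-x^k\|_1^2 .
\end{equation}
Set $k=k+1$ and go to Step 1.
\medskip

The admissible powers $2^j$ for a set $C$ sum to less than $|C|$, so Step 1 is well defined. There are at most $\log_2|C|$ of them, and each contributes $|C|/N$ to the mean size of $J$. Therefore
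\begin{equation}\label{eq:size}
\E|J|\le\log_2n .
\end{equation}
By (\ref{eq:l1}), we always have $F(x^{k+1})\le F(x^k)$.

In case (\ref{eq:star}) with $\psi_i=0$, problem (\ref{eq:step}) is solved by sorting. One moves the resource from the agents of $J$ with the highest derivatives to those with the lowest, as long as the difference exceeds $4L$ times the volume already moved. Thus the step is a series of bi-coordinate variations with a threshold, in the spirit of \cite{Kon16}. For $J=I$ it is the steepest descent step in the $1$-norm studied in \cite{Ram23}.

The analysis rests on writing an arbitrary reallocation as the mean of small feasible exchanges inside the random block. We first do this for one balance equation.

\begin{lemma}\label{lm:flat}
Let $d\in\mathbb{R}^C$ have zero sum. For each $j\ge 0$ with $2^j\le|C|/2$, let $J_j$ contain each element of $C$ independently with probability $2^{-j}$. Then there are vectors $h^j=h^j(d,J_j)$ that have zero sum, vanish outside $J_j$, satisfy $h^j\sqsubseteq d$, and
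$$
\sum_j2^j\,\E h^j=d/4,\qquad \sum_j2^j\,\E\|h^j\|_1^2\le48\|d\|^2 .
$$
\end{lemma}
{\bf Proof.} Let $d\ne0$, and write $d=d^+-d^-$ with the positive and negative parts of $d$. Order the positive entries of each part decreasingly. Let $P_k$ be the set of the first $k$ indices for $d^-$, and $Q_m$ the set of the first $m$ indices for $d^+$. Taking differences of consecutive entries, we obtain $a_k,c_m\ge0$ with
$$
d^-=\sum_ka_k\one_{P_k},\qquad d^+=\sum_mc_m\one_{Q_m},\qquad U:=\sum_kka_k=\sum_mmc_m .
$$
Set $\omega_{km}=(ka_k)(mc_m)/U$. Then $\sum_m\omega_{km}=ka_k$, $\sum_k\omega_{km}=mc_m$, and
$$
d=\sum_{k,m}\omega_{km}d^{km},\qquad d^{km}=\one_{Q_m}/m-\one_{P_k}/k .
$$
Assign the pair $(k,m)$ to the level $j$ for which $2^j\le\min\{k,m\}<2^{j+1}$. This level is admissible, since $k+m\le|C|$.

Fix a pair of level $j$, and set $p=2^{-j}$, $Y=|J_j\cap P_k|$, $Z=|J_j\cap Q_m|$, and
$$
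\sigma_{km}=\min\{Y/k,Z/m\},\qquad h^{km}=\sigma_{km}\big(\one_{J_j\cap Q_m}/Z-\one_{J_j\cap P_k}/Y\big),
$$
where $h^{km}=0$ if $\sigma_{km}=0$. This vector has zero sum, $h^{km}\sqsubseteq d^{km}$, and $\|h^{km}\|_1=2\sigma_{km}$. By symmetry within $P_k$ and within $Q_m$,
$$
\E h^{km}=(\E\sigma_{km})\,d^{km}.
$$
The variables $Y/k$ and $Z/m$ are independent and have mean $p$. Their variances do not exceed $p^2$, because $k,m\ge1/p$. Hence
$$
\E\sigma_{km}=p-\tfrac12\E|Y/k-Z/m|\ge p-p/\sqrt2\ge p/4 .
$$
We now define
$$
h^j=\sum_{(k,m)\ \text{of level}\ j}\frac{p}{4\,\E\sigma_{km}}\,\omega_{km}h^{km}.
$$
Then $h^j\sqsubseteq d$ by (\ref{eq:conf}), and $\sum_j2^j\E h^j=d/4$.

It remains to estimate the norms. Let $A_j$ and $B_j$ be the sums of $a_k$ and of $c_m$ over the indices in $[2^j,2^{j+1})$. In a pair of level $j$, at least one of $k,m$ lies in this range. Therefore
\begin{align*}
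\tfrac12\|h^j\|_1&\le\sum_{2^j\le k<2^{j+1}}a_k|J_j\cap P_k|+\sum_{2^j\le m<2^{j+1}}c_m|J_j\cap Q_m|\\
&\le A_jY_j+B_jZ_j,
\end{align*}
where $Y_j$ and $Z_j$ count the elements of $J_j$ in the largest sets $P_k$ and $Q_m$ occurring in these sums. They are binomial variables with mean at most $2$, so their second moments are at most $6$. It follows that $\E\|h^j\|_1^2\le48(A_j^2+B_j^2)$.

The non-negative vectors $\sum_{2^j\le k<2^{j+1}}a_k\one_{P_k}$ add up to $d^-$, and the $j$-th of them, if non-zero, has at least $2^j$ entries equal to $A_j$. So (\ref{eq:conf}) gives $\sum_j2^jA_j^2\le\|d^-\|^2$. Similarly, $\sum_j2^jB_j^2\le\|d^+\|^2$, and the result follows. \QED

In a network, a seller cannot be matched with an arbitrary buyer. However, the sellers and buyers whose deliveries pass through a common node can be rematched freely.

\begin{proposition}\label{pr:rep}
Suppose {\bf (A1)} and {\bf (A3)} hold, and let $x,y\in D$. Then there is a random vector $h$, determined by the choices in Step 1 and vanishing outside $J$, such that $x+h\in D$ and
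$$
\E h=\frac{y-x}{4N},\qquad \E\psi(x+h)\le\psi(x)+\frac{\psi(y)-\psi(x)}{4N},\qquad \E\|h\|_1^2\le\frac{48w}{N}\|y-x\|^2 .
$$
\end{proposition}
{\bf Proof.} Let $\xi$ and $\eta$ be optimal flows in (\ref{eq:psi}) for $x$ and $y$. Set $d=y-x$ and $\zeta=\eta-\xi$. We say that a flow has inflow $z\in\mathbb{R}^n$ if its net inflow is $z_i$ at $i\in I$ and zero elsewhere. Thus $\zeta$ has inflow $d$. Define the linear function
$$
\ell(z,\chi)=\sum_{d_i\ne0}\frac{\psi_i(y_i)-\psi_i(x_i)}{d_i}\,z_i+\sum_{\zeta_e\ne0}\frac{\varphi_e(\eta_e)-\varphi_e(\xi_e)}{\zeta_e}\,\chi_e .
$$
If $z\sqsubseteq d$, $\chi\sqsubseteq\zeta$, and $\chi$ has inflow $z$, then $\xi+\chi$ supports $x+z$, and the convexity of each term in (\ref{eq:psi}) gives
\begin{equation}\label{eq:sec}
\psi(x+z)\le\psi(x)+\ell(z,\chi).
\end{equation}
Decompose $\zeta$ into a circulation $\zeta^0$ and path flows. Applying (\ref{eq:sec}) to $(0,\zeta^0)$ gives $\ell(0,\zeta^0)\ge0$, whence
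\begin{equation}\label{eq:circ}
\ell(d,\zeta-\zeta^0)\le\ell(d,\zeta)=\psi(y)-\psi(x).
\end{equation}

Each path leads from an agent with $d_i<0$ to an agent with $d_i>0$. By {\bf (A3)} we can assign it to one triple $\tau=(C,H,v)$, where $(C,H)\in\mathcal S$, the set $C$ contains its ends, and $v\in H$ lies on it. Let $\zeta^\tau$ be the sum of the path flows assigned to $\tau$, and let $d^\tau$ be its inflow. Then $d^\tau$ has zero sum and vanishes outside $C$, and
$$
d^\tau\sqsubseteq d,\quad \sum_\tau d^\tau=d,\qquad \zeta^\tau\sqsubseteq\zeta,\quad\sum_\tau\zeta^\tau=\zeta-\zeta^0 .
$$
Cut each path of $\tau$ at $v$, attributing the first part to its initial agent and the second part to its final agent. Let $\zeta^{\tau,i}$ be the sum of the flows on the parts attributed to $i$. This flow delivers the signed amount $d_i^\tau$ from $v$ to $i$. Define a linear map by
$$
T^\tau z=\sum_{d_i^\tau\ne0}(z_i/d_i^\tau)\,\zeta^{\tau,i}.
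$$
We have $T^\tau d^\tau=\zeta^\tau$. If $z\sqsubseteq d^\tau$ has zero sum, then $T^\tau z\sqsubseteq\zeta^\tau$, and $T^\tau z$ has inflow $z$, because the amounts taken from $v$ cancel.

If Step 1 draws $(C,H)$, $j$ and $J$, we set
$$
h=\sum_{v\in H}h^j(d^{(C,H,v)},J),\qquad \chi=\sum_{v\in H}T^{(C,H,v)}h^j(d^{(C,H,v)},J),
$$
with $h^j$ from Lemma~\ref{lm:flat}. If no pair is drawn, we set $h=0$ and $\chi=0$. By (\ref{eq:conf}), inequality (\ref{eq:sec}) applies to $(h,\chi)$; in particular, $x+h\in D$. Since the choice $(C,H),j$ has probability $2^j/N$, Lemma~\ref{lm:flat} and linearity yield
$$
\E h=d/(4N),\qquad \E\chi=(\zeta-\zeta^0)/(4N).
$$
Together with (\ref{eq:sec}) and (\ref{eq:circ}), this proves the first two assertions. Finally, $h$ is a sum of at most $w$ terms, so the Cauchy inequality, Lemma~\ref{lm:flat} and (\ref{eq:conf}) give
$$
\E\|h\|_1^2\le\frac wN\sum_\tau\sum_j2^j\,\E\|h^j(d^\tau,J_j)\|_1^2\le\frac{48w}{N}\sum_\tau\|d^\tau\|^2\le\frac{48w}{N}\|d\|^2 .
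$$
\QED

For $M>0$ and $x\in D$, set
$$
\Gamma_M(x)=\max_{y\in D}\big\{\langle f'(x),x-y\rangle+\psi(x)-\psi(y)-(M/2)\|y-x\|^2\big\}.
$$
This is the decrease of the full proximal gradient model with constant $M$. It is non-negative and vanishes exactly at the stationary points of (\ref{eq:P}). We can now estimate the rate of the method.

\begin{theorem}\label{th:1}
Suppose {\bf (A1)}--{\bf (A3)} hold, and set $M=192wL$ and $\Delta_k=F(x^k)-F^*$. Then an iteration of (RBE) uses at most $\log_2n$ partial derivatives on average, and
\begin{equation}\label{eq:main}
\E\big[F(x^{k+1})\,\big|\,x^k\big]\le F(x^k)-\Gamma_M(x^k)/(4N).
\end{equation}
Moreover:

(i) $\sum_{k\ge0}\E\Gamma_M(x^k)\le4N\Delta_0$;

(ii) if $f$ is convex and the set $\{x\ |\ F(x)\le F(x^0)\}$ lies within distance $R_0$ of $D^*$, then
$$
\E\Delta_k\le\frac{8N\max\{\Delta_0,MR_0^2\}}{k+8N};
$$

(iii) if $f$ is convex and, for some $\mu\in(0,M]$,
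\begin{equation}\label{eq:qg}
F(x)-F^*\ge(\mu/2)\,{\rm dist}(x,D^*)^2\quad\forall x\in D,
\end{equation}
then $\E\Delta_k\le(1-\mu/(16NM))^k\Delta_0$.
\end{theorem}
{\bf Proof.} The first assertion is (\ref{eq:size}). Fix $x=x^k$ and $y\in D$, and take $h$ from Proposition~\ref{pr:rep}. The point $x+h$ is admissible in (\ref{eq:step}), so (\ref{eq:l1}) gives
$$
F(x^{k+1})\le f(x)+\langle f'(x),h\rangle+\psi(x+h)+(L/2)\|h\|_1^2 .
$$
The expectation of the right-hand side is at most
$$
F(x)+\frac1{4N}\big\{\langle f'(x),y-x\rangle+\psi(y)-\psi(x)+96wL\|y-x\|^2\big\}.
$$
Minimizing over $y$ we obtain (\ref{eq:main}), and summing over $k$ we obtain (i).

Let $f$ be convex, and let $x^*$ be the point of $D^*$ nearest to $x^k$. The choice $y=x^k+t(x^*-x^k)$ shows that
$$
\Gamma_M(x^k)\ge t\Delta_k-(M/2)t^2\|x^k-x^*\|^2\quad\forall t\in[0,1].
$$
In case (ii) we may suppose that $B=\max\{\Delta_0,MR_0^2\}>0$, and take $t=\Delta_k/B$. Then $\Gamma_M(x^k)\ge\Delta_k^2/(2B)$, so the numbers $\delta_k=\E\Delta_k$ satisfy $\delta_{k+1}\le\delta_k-\delta_k^2/(8NB)$. Hence $1/\delta_k\ge1/B+k/(8NB)$ as long as $\delta_k>0$. In case (iii) we take $t=\mu/(2M)$ and obtain $\Gamma_M(x^k)\ge\mu\Delta_k/(4M)$. \QED

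\section{Accelerated modifications}\label{s5}

\subsection{Network constraints}

Let $f$ be convex and $M=192wL$. We use (RBE) as the lower level of the accelerated inexact proximal scheme of Monteiro and Svaiter \cite{MS13}. This scheme was combined with ordinary coordinate descent in \cite{Iva19}. We give the proof for our version, whose points all remain feasible. For $u,x\in D$, set
\begin{gather*}
\Phi_u(y)=F(y)+(M/2)\|y-u\|^2,\\
m_{u,x}(y)=f(x)+\langle f'(x),y-x\rangle+\psi(y)+(M/2)\|y-u\|^2+(nM/2)\|y-x\|^2 .
\end{gather*}
Let $S_u(x)$ be the minimizer of $m_{u,x}$; finding it takes $n$ partial derivatives. The function $\Phi_u$ again has the form (\ref{eq:P}), since its quadratic term can be added to the functions $\psi_i$. We denote by $\pi_D$ the projection onto $D$.

\medskip\noindent
{\bf Method (ARBE).}\\
{\em Initialization:} Choose $z^0=s^0\in D$ and set $l=1$.\\
{\em Step 0:} Set $\theta_l=2/(l+1)$, $u=(1-\theta_l)z^{l-1}+\theta_ls^{l-1}$, and $x=S_u(u)$.\\
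{\em Step 1:} Make $16N$ iterations of (RBE) for $\Phi_u$ from $x$, and denote the result by $x$. Set $z=S_u(x)$. If
\begin{equation}\label{eq:test}
2n\|z-x\|\le\|z-u\|,
\end{equation}
go to Step 2. Otherwise repeat Step 1.\\
{\em Step 2:} Set $z^l=z$, $g=M(u-z)+nM(x-z)$, and $s^l=\pi_D(s^{l-1}-g/(\theta_lM))$. Set $l=l+1$ and go to Step 0.
\medskip

We first bound the work of one stage $l$.

\begin{lemma}\label{lm:stage}
Suppose {\bf (A1)}--{\bf (A3)} hold and $f$ is convex. Given the previous stages, the expected number of executions of Step 1 in a stage is at most $2\ln n+6$.
\end{lemma}
{\bf Proof.} By convexity, (\ref{eq:l1}), and $L\|d\|_1^2\le nM\|d\|^2$, we have
$$
\Phi_u(y)\le m_{u,x}(y)\le\Phi_u(y)+(nM/2)\|y-x\|^2\quad\forall y\in D.
$$
Let $\bar x$ minimize $\Phi_u$, and set $\rho=\|u-\bar x\|$ and $\delta(x)=\Phi_u(x)-\Phi_u(\bar x)$. Comparing $S_u(u)$ with $\bar x$ gives $\delta(S_u(u))\le nM\rho^2/2$. If $\rho=0$, all the points of the stage equal $u$ and (\ref{eq:test}) holds. So let $\rho>0$.

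For $z=S_u(x)$, the strong convexity of $m_{u,x}$ and of $\Phi_u$ yields
$$
(nM/2)\|z-x\|^2\le\Phi_u(x)-\Phi_u(z)\le\delta(x),\qquad (M/2)\|z-\bar x\|^2\le\delta(z)\le\delta(x).
$$
If $\delta(x)\le M\rho^2/(32n)$, these inequalities give $2n\|z-x\|\le\rho/2$ and $\|z-\bar x\|\le\rho/2$, so that (\ref{eq:test}) holds.

By Theorem~\ref{th:1}(iii) with $\mu=M$, the mean of $\delta$ after $16Nt$ iterations is at most $e^{-t}nM\rho^2/2$. By the Markov inequality, more than $t$ executions are needed with probability at most $\min\{1,16n^2e^{-t}\}$. The sum of these numbers over $t\ge0$ does not exceed $\ln(16n^2)+3\le2\ln n+6$. \QED

\begin{theorem}\label{th:2}
Suppose {\bf (A1)}--{\bf (A3)} hold, $f$ is convex, and $R={\rm dist}(z^0,D^*)$. Then (ARBE) calculates derivatives only at points of $D$, and with probability one
\begin{equation}\label{eq:acc}
F(z^l)-F^*\le\frac{384\,wLR^2}{(l+1)^2},\qquad l=1,2,\ldots
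\end{equation}
The expected number of partial derivatives needed for accuracy $\varepsilon$ is
\begin{equation}\label{eq:total}
O\big(N\log^2n\,(1+\sqrt{wLR^2/\varepsilon})\big)
\end{equation}
with an absolute constant.
\end{theorem}
{\bf Proof.} Feasibility follows from the convexity of $D$, and each stage ends with probability one by Lemma~\ref{lm:stage}. Consider the end of stage $l$. The optimality condition for $z=S_u(x)$ says that $g-f'(x)\in\partial\psi(z)$. Hence, for $y\in D$,
\begin{align*}
F(y)&\ge f(x)+\langle f'(x),z-x\rangle+\psi(z)+\langle g,y-z\rangle\\
&\ge F(z)-(nM/2)\|z-x\|^2+\langle g,y-z\rangle .
\end{align*}
By (\ref{eq:test}), we have $(nM/2)\|z-x\|^2\le(M/8)\|z-u\|^2$ and
$$
\langle g,u-z\rangle=\frac{\|g\|^2+M^2\|u-z\|^2-n^2M^2\|x-z\|^2}{2M}\ge\frac{\|g\|^2}{2M}+\frac{3M}8\|u-z\|^2 .
$$
Therefore
$$
F(y)\ge F(z^l)+\langle g,y-u\rangle+\|g\|^2/(2M)\quad\forall y\in D.
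$$
Let $x^*\in D^*$ be nearest to $z^0$, and set $\delta_l=F(z^l)-F^*$. Adding the last inequality for $y=z^{l-1}$ and for $y=x^*$ with weights $1-\theta_l$ and $\theta_l$, and using the non-expansiveness of $\pi_D$, we obtain
\begin{align*}
(1-\theta_l)\delta_{l-1}-\delta_l&\ge\theta_l\langle g,x^*-s^{l-1}\rangle+\|g\|^2/(2M)\\
&\ge(\theta_l^2M/2)\big(\|s^l-x^*\|^2-\|s^{l-1}-x^*\|^2\big).
\end{align*}
Here $\theta_1=1$ and $(1-\theta_l)/\theta_l^2\le1/\theta_{l-1}^2$ for $l\ge2$. Dividing by $\theta_l^2$ and summing gives $\delta_l\le\theta_l^2MR^2/2$, which is (\ref{eq:acc}).

The decision to execute Step 1 is made before its blocks are drawn. So, by (\ref{eq:size}) and Lemma~\ref{lm:stage}, a stage uses on average at most $n+(2\ln n+6)(16N\log_2n+n)$ partial derivatives. This gives (\ref{eq:total}). \QED

Together with Lemma~\ref{lm:sep}, this proves the bound announced in Section~\ref{s1}. We note two consequences. If (\ref{eq:qg}) holds with a known $\mu\le M$, then restarting after every $\lceil\sqrt{8M/\mu}\,\rceil$ stages halves the error, at an expected cost of $O(N\log^2n\sqrt{wL/\mu})$ per halving. Next, let $f$ itself be non-smooth, as in \cite{Kon16}, and suppose that it has convex approximations with uniform error $\tau$ that satisfy {\bf (A2)} with $L=c/\tau$. Taking $\tau=\varepsilon/4$ gives the bound $O(N\log^2n\,(1+\sqrt{wc}\ {\rm diam}(D)/\varepsilon))$ for the partial derivatives of the approximation.

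\subsection{One balance equation}

For problem (\ref{eq:P})--(\ref{eq:star}) the logarithms can be removed if trial points may violate the equation. We suppose that $\sum_i\alpha_i'<\beta<\sum_i\alpha_i''$, since otherwise $D$ is a single point. For $x\in X$, set
$$
r(x)=\sum_{i}x_i-\beta,\qquad\psi_0(x)=\sum_i\psi_i(x_i),\qquad F_0(x)=f(x)+\psi_0(x).
$$
For $c\in\mathbb{R}^n$, let $\Lambda(c)$ be the set of numbers $\lambda$ such that the function $\langle c,x\rangle+\psi_0(x)+\lambda r(x)$ attains its minimum over $X$ at a point of $D$. This is the set of Lagrange multipliers of a separable problem. It is closed, and it is nonempty by the above strict inequalities. The key fact is that it is stable in the maximum norm.

\begin{lemma}\label{lm:price}
For any $c,c^*\in\mathbb{R}^n$ and $\lambda\in\Lambda(c)$ there is $\lambda^*\in\Lambda(c^*)$ with $|\lambda-\lambda^*|\le\|c-c^*\|_\infty$.
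\end{lemma}
{\bf Proof.} Set $\delta=\|c-c^*\|_\infty$ and take $\lambda'\in\Lambda(c^*)$. If $|\lambda-\lambda'|\le\delta$, we are done. Let $\lambda'<\lambda-\delta$; the other case is symmetric. Take $\nu\in(\lambda',\lambda-\delta)$. Then $c_i^*+\lambda'<c_i^*+\nu<c_i+\lambda$ for all $i$. Increasing the linear coefficient of a function of one variable cannot increase its minimizers. So each minimizer for $(c^*,\nu)$ lies coordinate-wise between a minimizer in $D$ for $(c,\lambda)$ and a minimizer in $D$ for $(c^*,\lambda')$. Hence it belongs to $D$, and $\nu\in\Lambda(c^*)$. By closedness, $\lambda-\delta\in\Lambda(c^*)$. \QED

We use the following consequence of \cite[Theorem 3]{FR15}. Let $P$ be the sum of a function satisfying {\bf (A2$'$)} with constant $L'$ and a separable closed convex function, and let $\bar x$ minimize $P$. The method APPROX, with one uniformly chosen partial derivative per iteration, gives
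\begin{equation}\label{eq:approx}
\E P(x^k)-P(\bar x)\le\frac{4n^2}{k^2}\Big(P(x^0)-P(\bar x)+\frac{L'}2\|x^0-\bar x\|^2\Big),\quad k\ge1 .
\end{equation}
We apply it to an augmented Lagrangian whose multiplier, or price, is obtained from the linearized problem.

\medskip\noindent
{\bf Method (PC)} (price correction).\\
{\em Initialization:} Choose $z^0\in D$ and a number of stages $t\ge1$. Set $l=1$.\\
{\em Step 1:} Calculate $f'(z^{l-1})$ and find $\lambda_l\in\Lambda(f'(z^{l-1}))$.\\
{\em Step 2:} Set $\kappa_l=68L\cdot4^{-l}$. Obtain $z^l$ by $2^{l+1}n$ iterations of APPROX, started at $z^0$, for minimizing over $X$ the function
$$
P_l(x)=F_0(x)+\lambda_lr(x)+8Lr(x)^2+(\kappa_l/2)\|x-z^0\|^2 .
$$
If $l<t$, set $l=l+1$ and go to Step 1.\\
{\em Step 3:} Return a minimizer $\hat x$ of $\langle f'(z^t),y\rangle+\psi_0(y)+(L/2)\|y-z^t\|_1^2$ over $y\in D$.

\begin{theorem}\label{th:3}
Suppose {\bf (A1)} and {\bf (A2$'$)} hold for problem (\ref{eq:P})--(\ref{eq:star}), and set $\Delta_0=F(z^0)-F^*$ and $R={\rm dist}(z^0,D^*)$. Then (PC) uses at most $Q=5\cdot2^tn$ partial derivatives and returns a feasible point with
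$$
\E F(\hat x)-F^*\le100\,n^2(\Delta_0+51LR^2)/Q^2 .
$$
\end{theorem}
{\bf Proof.} The number of partial derivatives is at most $(2^{t+2}+t-3)n\le Q$. Let $x^*\in D^*$ be nearest to $z^0$, and set $c^*=f'(x^*)$ and $B=\Delta_0+51LR^2$.

The point $x^*$ minimizes $\langle c^*,x\rangle+\psi_0(x)$ over $D$. Hence, for every $\lambda^*\in\Lambda(c^*)$, it minimizes $\langle c^*,x\rangle+\psi_0(x)+\lambda^*r(x)$ over $X$. It follows that, for $z\in X$,
\begin{equation}\label{eq:breg}
F_0(z)+\lambda^*r(z)-F^*\ge f(z)-f(x^*)-\langle c^*,z-x^*\rangle\ge\frac{\|f'(z)-c^*\|_\infty^2}{2L}.
\end{equation}
The last inequality holds because $x^*$ minimizes $f-\langle c^*,\cdot\rangle$ on $\mathbb{R}^n$, while one coordinate step from $z$ decreases this function by at least the amount shown.

Let $\lambda_l^*$ be the point of $\Lambda(c^*)$ nearest to $\lambda_l$. Set $r_l=r(z^l)$ and $W_l=F_0(z^l)+\lambda_l^*r_l-F^*$ for $l\ge1$, and $r_0=0$, $W_0=\Delta_0$. Lemma~\ref{lm:price} and (\ref{eq:breg}) give
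\begin{equation}\label{eq:lam}
(\lambda_l-\lambda_l^*)^2\le2LW_{l-1}.
\end{equation}

We now fix the stages preceding stage $l$. Let $\bar x$ minimize $P_l$ over $X$, and set $\gamma=P_l(x^*)-P_l(\bar x)\ge0$. By strong convexity, $\|z^0-\bar x\|^2\le2R^2+4\gamma/\kappa_l$. Also $P_l(z^0)-P_l(\bar x)\le\Delta_0+\gamma$. The function $f+\lambda_lr+8Lr^2$ satisfies {\bf (A2$'$)} with $L'=17L$, and the rest of $P_l$ is separable. So (\ref{eq:approx}) yields
$$
\E P_l(z^l)-P_l(\bar x)\le4^{-l}(\Delta_0+17LR^2)+(4^{-l}+1/2)\gamma .
$$
Since $P_l(\bar x)+\gamma=F^*+34\cdot4^{-l}LR^2$, we obtain
$$
\E\big[F_0(z^l)+\lambda_lr_l+8Lr_l^2\big]-F^*\le4^{-l}B .
$$
By (\ref{eq:lam}), $|(\lambda_l-\lambda_l^*)r_l|\le4Lr_l^2+W_{l-1}/8$. Taking full expectations, we have
$$
\E[W_l+4Lr_l^2]\le4^{-l}B+\E W_{l-1}/8,
$$
and by induction $\E[W_l+4Lr_l^2]\le2\cdot4^{-l}B$.

It remains to consider Step 3. Since $r_t=\sum_i(z_i^t-x_i^*)$, there is $y\in D$ with $y-z^t\sqsubseteq x^*-z^t$ and $\|y-z^t\|_1=|r_t|$. Each convex function $s\mapsto(c_i^*+\lambda_t^*)s+\psi_i(s)$ is minimal at $x_i^*$, so its value at $y_i$ does not exceed that at $z_i^t$. Summing over $i$ gives
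$$
\langle c^*,y-z^t\rangle+\psi_0(y)\le\psi_0(z^t)+\lambda_t^*r_t .
$$
Using (\ref{eq:l1}) on the whole space, the choice of $\hat x$, and (\ref{eq:breg}), we conclude that
$$
F(\hat x)-F^*\le W_t+\|f'(z^t)-c^*\|_\infty|r_t|+Lr_t^2/2\le2W_t+Lr_t^2 .
$$
The mean of the right-hand side is at most $4\cdot4^{-t}B=100n^2B/Q^2$. \QED

Conversely, a problem with box constraints alone takes the form (\ref{eq:star}) after adding $n$ slack variables with zero costs and wide bounds. Sharing the imbalance equally among them shows that $R^2$ at most doubles. Hence any improvement of the order in Theorem~\ref{th:3} would also improve (\ref{eq:bench}) for problems without coupling.

\section{Limits of block sampling}\label{s6}

We give two lower bounds for methods whose blocks are drawn independently of $f$. They are not lower bounds for arbitrary algorithms. The first one explains why pairs must be replaced by blocks that are occasionally very large.

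\begin{proposition}\label{pr:small}
Let $n$ be even, and take $X=[0,1]^n$, $\beta=n/2$, $\psi_i=0$ in (\ref{eq:star}), and $x^0=(1,\ldots,1,0,\ldots,0)$. Consider a method whose iterates are feasible, never increase $f$, and change only in blocks of at most $b$ coordinates. Suppose that the joint distribution of the blocks does not depend on $f$. Then for each $k$ there is a linear $f$ with $\Delta_0=1$ and $R^2=2$ such that $x^k=x^0$ with probability at least $1-kb^2/n^2$.
\end{proposition}
{\bf Proof.} There are $n^2/4$ pairs $i\le n/2<i'$, and a block contains at most $b^2/4$ of them. So some pair lies in one of the first $k$ blocks with probability at most $kb^2/n^2$. Give the cost coefficient $2$ to $i$, $1$ to $i'$, $0$ to the rest of the first half, and $3$ to the rest of the second half. The unique solution is obtained from $x^0$ by moving one unit from $i$ to $i'$. Any non-zero feasible variation of $x^0$ in a block that misses $i$ or $i'$ increases $f$. \QED

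Thus the factor $n^2$ for random pairs is unavoidable. Next, write the descent estimate (\ref{eq:main}) in the general form
\begin{equation}\label{eq:gen}
\E F(x^1)\le F(x^0)-\Gamma_M(x^0)/K .
\end{equation}
Up to a logarithm, the coefficient of $\sqrt{LR^2/\varepsilon}$ in Theorem~\ref{th:2} comes from the product $K\,\E|J|\sqrt{M/L}$. For (RBE) with the family from Lemma~\ref{lm:sep}, this product is $O(n\sqrt w\log^2n)$. We show that no choice of the block distribution can lower the exponent of $w$ for all networks.

We use a theorem of Alon, Moitra and Sudakov \cite{AMS13}. For arbitrarily large $q$ there is a graph with $q$ vertices and $(1-o(1))q^2/2$ edges whose edge set is partitioned into induced matchings, each having at least $m=q^{1-o(1)}$ edges.

\begin{proposition}\label{pr:rs}
For arbitrarily large $n$ there are a network with $V=I$ satisfying {\bf (A1)} and a point $x^0\in D$ with the following property. Let $K,L,M>0$, and let the distribution of $J$ not depend on $f$. If step (\ref{eq:step}) satisfies (\ref{eq:gen}) for all linear $f$, then
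$$
K\,\E|J|\sqrt{M/L}\ge n^{3/2-o(1)}.
$$
\end{proposition}
{\bf Proof.} Take the above graph. For large $q$ it has $T\ge q/2$ matchings. Make a left and a right copy of each vertex, so that $n=2q$. Replace each edge $\{i,k\}$, $i<k$, by an arc from the left copy of $i$ to the right copy of $k$, with flow in $[0,1]$. Add arcs of zero capacity if they are needed for connectedness. Let $x_i\in[-1,0]$ on the left and $x_i\in[0,1]$ on the right, let $\psi=0$ on $D$, and let $x^0=0$.

For a matching $\mathcal M$, define a linear $f$ by the coefficients $4M$ at the tails of its arcs, $2M$ at their heads, $0$ at the other left nodes, and $6M$ at the other right nodes. A unit flow on an arc of $\mathcal M$ decreases $f$ by $2M$. Since $\mathcal M$ is induced, a positive flow on any other arc increases $f$. Filling the arcs of $\mathcal M$ shows that $\Gamma_M(0)\ge mM$.

Let $Z_{\mathcal M}$ be the number of arcs of $\mathcal M$ with both ends in $J$, and let $\nu=\|x^1\|_1/2$ be the total flow. Only arcs with both ends in $J$ can carry flow, and $x^1$ is no worse than $x^0$ in (\ref{eq:step}). Hence
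$$
2L\nu^2\le F(x^0)-F(x^1)\le2M\min\{Z_{\mathcal M},\nu\}.
$$
It follows that $\nu\le M/L$ and $F(x^0)-F(x^1)\le2M\sqrt{Z_{\mathcal M}M/L}$. The matchings are disjoint, so $\sum_{\mathcal M}Z_{\mathcal M}\le|J|^2/4$, and the average of $\sqrt{Z_{\mathcal M}}$ over the matchings is at most $|J|/(2\sqrt T)$. Averaging (\ref{eq:gen}) now gives $K\,\E|J|\sqrt{M/L}\ge m\sqrt T=n^{3/2-o(1)}$. \QED

Since $w\le n$ for these networks, the product cannot be bounded by $nw^a$ times a power of $\log n$ for any $a<1/2$.

\section{Conclusions}

We showed that feasible exchanges in random blocks of heavy-tailed size recover the descent estimate of ordinary coordinate methods for resource allocation on networks with small separators. For a convex smooth term, the number of partial derivatives is within a factor $O(\sqrt w\log^3n)$ of the accelerated bound for uncoupled problems. For one balance equation it is within a constant factor if infeasible trial points are allowed. We do not know whether adaptive selection of the blocks can remove the dependence on $w$. The arithmetic cost of the flow subproblems and the numerical behavior of the methods also remain to be studied.

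\begin{thebibliography}{99}
\bibitem{Xu22} Y.~Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, {\em SIAM J. Optim.} 32 (2022).
\end{thebibliography}

\end{document}
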